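# On Removing Explanation Redundancy from Decision Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A path of a decision tree (DT) often contains literals that are not needed to entail its prediction. These can be removed from each explanation in polynomial time. This paper asks whether they can be removed from the model, by finding an equivalent DT in which every path is a PI-explanation. First, it exhibits DTs of depth $O(\log n)$ on $n$ features for which such a DT exists, but must have $2^{n-o(n)}$ paths. Second, it proves that deciding whether such a DT exists is PSPACE-complete. Third, it shows that the least achievable redundancy cannot be usefully approximated. It is PSPACE-hard to distinguish DTs whose redundancy can be removed entirely from DTs for which every equivalent DT has a path $n^{1-\varepsilon}$ times longer than needed. The same holds when the alternative is that redundant paths cover a fraction $1-\varepsilon$ of feature space in every equivalent DT. All results hold for Boolean features and two classes.

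## 1 Introduction

Decision trees (DTs) are regarded as interpretable because the path followed by an instance can be read as the reason for its prediction. Izza, Ignatiev and Marques-Silva [7] showed that this reason can be a poor one. A path may be arbitrarily longer than a PI-explanation, i.e. a subset-minimal set of literals that entails the prediction [11]. In their experiments, paths with unnecessary literals were common, and in some trees they covered almost all of feature space. The same authors gave polynomial-time algorithms for detecting such *redundant* paths and for extracting a PI-explanation from each.

Those algorithms repair the explanations and leave the model unchanged. An advocate of interpretable models can reply that the tree was badly chosen, and that one should use an equivalent DT with no redundant paths. Such an *irredundant* DT would need no explanation algorithm. Later work showed that irredundant DTs exist only for a restricted class of functions [8]. To our knowledge, two basic questions have not been answered. Can one recognize the classifiers that have an irredundant DT? When such a DT exists, is it succinct?

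This paper answers both questions.

1. Removing redundancy can increase the size of a DT from polynomial to $2^{n-o(n)}$, and the length of almost every explanation from $O(\log n)$ to $n-o(n)$ (Theorem 1). No DT on $n$ Boolean features has more than $2^n$ paths.
2. Deciding whether a given DT has an irredundant equivalent is PSPACE-complete. It is also PSPACE-hard to approximate, within a factor $n^{1-\varepsilon}$, the best achievable worst-case ratio of path length to explanation size (Theorem 2). This ratio always lies between $1$ and $n$.
3. It is PSPACE-hard to decide whether the fraction of feature space covered by redundant paths can be made $0$ or must be at least $1-\varepsilon$, even for DTs of logarithmic depth (Theorem 3).

For comparison, finding a smallest equivalent DT is an NP optimization problem. Moreover, the existence of an irredundant DT can be decided in polynomial space for any classifier that can be evaluated in polynomial time. So this question is as hard for a shallow DT as it is for a neural network.

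Section 2 gives definitions and discusses earlier work. Section 3 shows how one small DT can encode the simultaneous evaluation of many functions, and derives Theorem 1. Sections 4 and 5 use this encoding to prove Theorems 2 and 3. Section 6 concludes.

## 2 Preliminaries

**Classification problems.** A classifier is a function $f:\{0,1\}^n\to\{0,1\}$. The three theorems are negative results, so they also apply when larger domains or more classes are allowed. The symbol $\oplus$ denotes exclusive or, and logarithms have base 2. Probabilities refer to a uniformly random point of feature space.

**Decision trees.** Each internal node of a DT tests one feature, and no feature is tested twice on a path. A *path* runs from the root to a leaf, and is identified with its set of literals. The *size* of a DT is its number of paths. When a DT is described by a sequence of tests, repeated tests are skipped.

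**PI-explanations and redundancy.** It is convenient to define explanations for a list $G=(g_1,\dots,g_m)$ of Boolean functions, which may share features. A single function is a list of length one.

A *term* is a consistent set of literals. A term $\rho$ *fixes* $G$ if each $g_j$ is constant on the points that satisfy $\rho$. In that case, a literal of $\rho$ is *needed* if the term obtained by deleting it does not fix $G$. A term is *prime* for $G$ if it fixes $G$ and all its literals are needed. The PI-explanations of a point under $f$ are the prime terms for $f$ that the point satisfies.

A *DT for* $G$ is a DT in which every path fixes $G$. A path is *redundant* if it is not prime, and a DT is *irredundant* if it has no redundant path. The *coverage* $\mathrm{cov}(\mathcal T)$ is the fraction of points whose path in $\mathcal T$ is redundant. This is the quantity reported as %C in [7].

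The following fact is used throughout. If $f_1$ and $f_2$ have disjoint sets of features, then a term fixes $f_1\oplus f_2$ if and only if it fixes both $f_1$ and $f_2$.

**Example 1** (cf. [7]). The function $a\lor b$ has no irredundant DT. If the feature tested first is $0$ and the other is $1$, then the path contains both, but only the second is needed.

**Late pairs.** We will use many copies of Example 1 at once. Consider a DT and a family of disjoint pairs of features. Extend every path by testing the remaining features in some fixed order. A pair is *late* at a point if the member tested first has value $0$ and the other has value $1$.

**Lemma 1.** *Each pair is late with probability $1/4$. These events and the values of the features outside the pairs are mutually independent. If $(a,b)$ is late and the original path fixes $a\lor b$, then that path contains both features, and the literal with value $0$ is not needed for $a\lor b$.*

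*Proof.* Rewrite each point by listing the two values of every pair in the order in which they are tested. The point can be recovered from its rewriting by running the extended tree. So the rewriting is a bijection of $\{0,1\}^n$ and preserves the uniform distribution. For the last claim, a path that fixes $a\lor b$ contains the member tested first. Its value is $0$, so the path also contains the other. ∎

**Related work.** Path redundancy was introduced in [7]. The extended study [8] proves that it occurs in minimum-size DTs, and that irredundant DTs correspond to non-overlapping minimal DNF formulas. Other work shortens the rules read from a fixed tree [6], or studies the number and size of its explanations [2,3]. In particular, finding a smallest PI-explanation is NP-hard [3]. Instance complexity [5] compares path lengths with smallest certificates, rather than with subset-minimal ones. Finding a smallest equivalent DT is NP-hard, and is hard to approximate [12,14].

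Loff and Milovanov [9] prove that computing the least depth of a DT is PSPACE-hard when the function is given by a *circuit*. Like them, we read the construction of a DT as a game and reduce from quantified formulas. Our input is itself a DT, however, and so it cannot evaluate the formula being encoded. The function $M$ of Section 3, which we use to overcome this, is Ambainis's four-variable function [1] up to negations and renaming. The use of games against a random opponent to prove PSPACE-hardness of approximation follows Condon et al. [4].

## 3 Irredundant Decision Trees May Not be Interpretable

Irredundancy is a strong restriction, as the following observation shows.

**Proposition 1.** *Let $f$ be non-constant and have an irredundant DT. Then each class contains exactly half of feature space, and every point has a neighbor of the other class at Hamming distance one. If $f$ is also monotone, then it depends on only one feature.*

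*Proof.* Let $\rho\cup\{l\}$ be a path with last literal $l$. Suppose that a path $\rho\cup\{\neg l\}\cup\rho'$ had the same class. Then $\rho\cup\rho'$ would fix $f$, and that path would be redundant. So the sibling subtree has only the other class, and by irredundancy it is a leaf. The leaves therefore come in sibling pairs of opposite classes, which gives the first two claims.

Let $f$ be monotone, and suppose that the children of the root are not leaves. Their subtrees are irredundant DTs for non-constant functions $f_0\le f_1$. Both functions are balanced, so $f_0=f_1$. Then the literal at the root is not needed, a contradiction. ∎

One might therefore expect irredundant DTs to have a simple structure. We show that they can simulate the irredundant evaluation of any list of functions.

**Mixing two functions.** Define
$$M(u,v,p,q)=u\oplus p\oplus\big((u\oplus v)\land(p\oplus q)\big).$$
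Thus $M=p\oplus u$ if $p=q$, and $M=p\oplus v$ otherwise. Call $\{u,v\}$ *side 0* and $\{p,q\}$ *side 1*. An argument is *sensitive* at a point if flipping it changes $M$. We need three properties.

- **(M1)** Exactly one argument on each side is sensitive. On side 0 it is $u$ if $p=q$, and $v$ otherwise. On side 1 it is $p$ if $u=v$, and $q$ otherwise.
- **(M2)** Flipping both arguments of one side flips $M$, and does not change which arguments are sensitive.
- **(M3)** No term with at most two literals fixes $M$. The prime terms are those that assign both arguments of one side and the sensitive argument of the other.

The first two follow from the formula. For (M3), a term that fixes $M$ cannot leave a whole side free, by (M2). Nor can it leave one argument free on each side, because one of them could be set to make the other sensitive. The description of the prime terms then follows from (M1).

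**Example 2.** Let $f=M(a\lor b,\;a\oplus b,\;p,\;q)$. A DT that starts with $p$ and $q$ must evaluate $a\lor b$ when $p=q$, so it has a redundant path. Consider instead the DT that tests $a$ and $b$, and then tests $q$ if $a=b=1$ and $p$ otherwise. It is irredundant. The untested one of $p,q$ can still select $a\oplus b$, and this makes both $a$ and $b$ needed.

**Mixing a list.** Let $G=(g_1,\dots,g_m)$ with $m\ge2$. Take a full binary tree of depth $\lceil\log m\rceil$ whose leaves, from left to right, are $g_1,\dots,g_m$. Give each internal node $\nu$ two new *control features* $p_\nu,q_\nu$. If the children of $\nu$ compute $F'$ and $F''$, then $\nu$ computes $M(F',F'',p_\nu,q_\nu)$. Let $\mathrm{Mix}(G)$ be the function at the root.

An assignment $\gamma$ to the controls selects one leaf $j(\gamma)$, by going left at $\nu$ exactly when $p_\nu=q_\nu$. We have
$$\mathrm{Mix}(G)=g_{j(\gamma)}\oplus\sigma(\gamma), \tag{1}$$
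where $\sigma(\gamma)$ is the parity of the $p_\nu$ along the route. Hence a DT for $\mathrm{Mix}(G)$ can test at most $2\lceil\log m\rceil$ controls and then evaluate a single $g_j$.

Call $g_j$ *live* under a term $\rho$ if it is selected by some $\gamma$ consistent with $\rho$. At least one function is always live.

**Lemma 2.**
*(a) If $\rho$ fixes $\mathrm{Mix}(G)$, then it fixes every live $g_j$. If deleting some non-control literals from $\rho$ leaves every live $g_j$ fixed, then the resulting term also fixes $\mathrm{Mix}(G)$.*

*(b) If $G$ has an irredundant DT, then so does $\mathrm{Mix}(G)$.*

*Proof.* Part (a) is immediate from (1).

For (b), extend each path $\rho_0$ of an irredundant DT for $G$ by visiting the nodes $\nu$ from the bottom up. The values of both children of $\nu$ are already fixed. Test $p_\nu$ if they are equal, and $q_\nu$ otherwise. By (M3), this fixes the value of $\nu$.

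Every resulting path fixes $\mathrm{Mix}(G)$ and leaves one control free at each node. So the route can be directed to any node, and every $g_j$ is live. After deleting a literal of $\rho_0$, some $g_j$ is not fixed, and by (a) neither is $\mathrm{Mix}(G)$. After deleting the control literal of $\nu$, we can direct the route to $\nu$ and flip both of its controls. This flips $\mathrm{Mix}(G)$ by (M2). So every literal is needed. ∎

**Keeping every function live.** For a converse to Lemma 2(b), we make each function rely on the next one to justify some of its literals. For $r\ge1$, introduce new pairs $(a_{j,k},b_{j,k})$, with $j$ taken modulo $m$ and $1\le k\le r$. Put
$$\hat g_j=g_j\;\oplus\;\bigoplus_{k=1}^r(a_{j,k}\lor b_{j,k})\;\oplus\;\bigoplus_{k=1}^r(a_{j-1,k}\oplus b_{j-1,k}),$$
and let $\mathrm{Ring}_r(G)=\mathrm{Mix}(\hat g_1,\dots,\hat g_m)$.

**Lemma 3.**
*(a) If every $g_j$ has a DT of depth at most $d$, then $\mathrm{Ring}_r(G)$ has a DT of depth at most $2\lceil\log m\rceil+4r+d$.*

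*(b) If $G$ has an irredundant DT, then so does $\mathrm{Ring}_r(G)$.*

*(c) In any DT for $\mathrm{Ring}_r(G)$, the following holds with probability at least $1-m(3/4)^r$. If the path is prime, then it contains all $2rm$ features of the new pairs, and its restriction to the features of $G$ is prime for $G$.*

*Proof.* Part (a) follows from (1).

For (b), test all the new pairs and then run an irredundant DT for $G$. The literals on $a_{j,k}$ and $b_{j,k}$ are needed for $\hat g_{j+1}$, and a literal needed for $g_j$ is needed for $\hat g_j$. Now apply Lemma 2(b).

For (c), Lemma 1 shows that, with the stated probability, every $j$ has a late pair $(a_{j,k},b_{j,k})$. Assume this, let the path be prime, and let $\hat g_j$ be live. Then $\hat g_j$ is fixed, and hence so is the disjunction of its late pair. The path therefore contains a literal of this pair that is not needed for $\hat g_j$. The only other function in which that feature occurs is $\hat g_{j+1}$. By Lemma 2(a) and primality, $\hat g_{j+1}$ must be live.

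It follows that all the $\hat g_j$ are live, and so fixed. Thus the path contains all the new pairs and fixes $G$. By Lemma 2(a), a literal on a feature of $G$ that is not needed for $G$ would not be needed for $\mathrm{Ring}_r(G)$. So there is no such literal. ∎

**Theorem 1.** *For infinitely many $n$, there is a classifier $f$ on $n$ features such that:*

1. *$f$ has a DT of depth $O(\log n)$, and hence of polynomial size;*
2. *$f$ has an irredundant DT;*
3. *in every DT for $f$, all but a fraction $O(\log n/n)$ of the points follow a path that is redundant or has at least $n-O(n/\log n)$ literals.*

*Consequently, every irredundant DT for $f$ has size $2^{n-O(n/\log n)}$, and every DT for $f$ of size at most $2^{0.99n}$ has coverage $1-o(1)$.*

*Proof.* Let $G$ consist of $m$ copies of the constant $0$. Take $r=\lceil5\log m\rceil$ and $f=\mathrm{Ring}_r(G)$. Then $n=2rm+2(m-1)$, so $m=\Theta(n/\log n)$ and $2rm=n-O(n/\log n)$. Since $(3/4)^5<1/4$, we have $m(3/4)^r\le1/m$. Items 1–3 follow from Lemma 3.

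A path with at least $2rm$ literals covers a fraction at most $2^{-2rm}$ of feature space. So a DT $\mathcal T$ of size $S$ satisfies $1-\mathrm{cov}(\mathcal T)\le 1/m+S\,2^{-2rm}$. This gives both consequences. ∎

The theorem also separates the path-restricted and path-unrestricted explanations of [7]. In an irredundant DT for $f$, the only path-restricted PI-explanation of almost every point has $n-o(n)$ literals. Yet every point has a PI-explanation with $O(\log n)$ literals.

## 4 Deciding Whether Redundancy Can be Removed

**Membership in PSPACE.** Define a value $V_f(\rho)$ for each term. If $\rho$ fixes $f$, the value is $1$ when $\rho$ is prime and $0$ otherwise. If $\rho$ does not fix $f$, then
$$V_f(\rho)=\max_{x_i\text{ unassigned}}\ \tfrac12\Big(V_f(\rho\cup\{x_i=0\})+V_f(\rho\cup\{x_i=1\})\Big). \tag{2}$$

**Lemma 4.** *The least coverage of a DT for $f$ is $1-V_f(\emptyset)$, and it can be computed in polynomial space from a DT or a circuit for $f$. If $f=f_1\oplus f_2$ with disjoint sets of features, then $V_f(\emptyset)=V_{f_1}(\emptyset)\,V_{f_2}(\emptyset)$.*

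*Proof.* For every term and every unassigned feature, $V_f(\rho)$ is at least the average in (2). This includes terms that fix $f$, because their proper extensions have value $0$. So the expected value does not increase along a random path of any DT. At a leaf, the value indicates whether the path is prime. Thus $1-\mathrm{cov}(\mathcal T)\le V_f(\emptyset)$, with equality for a DT that follows the maxima in (2).

The recursion has depth at most $n$, and its values are multiples of $2^{-n}$. Its base cases can be decided by enumerating points. So it runs in polynomial space.

A term is prime for $f_1\oplus f_2$ exactly when its two parts $\rho_1,\rho_2$ are prime for $f_1$ and $f_2$. Each test changes only one factor of $V_{f_1}(\rho_1)V_{f_2}(\rho_2)$, so the expectation of this product does not increase either. This gives the upper bound. Running optimal DTs for $f_1$ and $f_2$ in sequence attains it. ∎

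**Games.** Let $\psi(\alpha_1,\beta_1,\dots,\alpha_t,\beta_t)$ be a CNF formula with at most three literals per clause. In round $i$, the *player* chooses the bit $\alpha_i$, and then the *opponent* chooses the bit $\beta_i$. The player wins if $\psi$ is satisfied. Deciding whether the player has a winning strategy is PSPACE-complete [13].

We use $2t$ *cells* $A_1,B_1,\dots,A_t,B_t$. Each cell $Z$ has a bit $\mathrm{mode}(Z)$, which the DT will choose, and a bit $\mathrm{out}(Z)$, which the instance will determine. Substitute $\mathrm{mode}(A_i)$ for $\alpha_i$ and $\mathrm{out}(B_i)$ for $\beta_i$ in $\psi$. A DT can visit the cells in any order, so we also add clauses expressing
$$\mathrm{mode}(B_i)=\mathrm{out}(A_i)\oplus\mathrm{out}(B_{i-1})\qquad\text{for every round } i. \tag{3}$$
Here and below, references to $B_0$ are omitted. Each equation takes at most four clauses of at most three literals. Call the resulting formula $\Phi$, and let $|\Phi|$ be its number of clauses. Informally, (3) cannot be guaranteed unless $B_i$ is visited after $A_i$ and $B_{i-1}$.

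**Cells.** A cell consists of four disjoint *blocks* of features, one for each argument of $M$. Different cells have disjoint features. A block consists of one *key* feature and some *spare pairs* $w=(w_0,w_1)$. The *value* of a block is the parity of all its features. We define $\mathrm{out}(Z)$ as $M$ applied to the four values.

A block is *known* under a term if all its features are assigned. A term *settles $Z$ in mode $s$* if exactly three blocks are known, namely both blocks of side $s$ and the sensitive block of the other side.

Unknown blocks can take either value, independently of each other. So (M3) has two consequences.

- A term that settles $Z$ fixes $\mathrm{out}(Z)$, and all its literals in known blocks of $Z$ are needed for $\mathrm{out}(Z)$.
- A term that fixes $\mathrm{out}(Z)$ either settles $Z$ or makes all four blocks known.

**Lemma 5.** *If the player has a winning strategy, there is a DT in which every path settles every cell, tests nothing outside the known blocks, and yields modes and outputs that satisfy $\Phi$.*

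*Proof.* To settle a cell in mode $s$, test both blocks of side $s$, and then the block that (M1) identifies as sensitive on the other side. Do this for $A_1,B_1,\dots,A_t,B_t$ in order. Take $\mathrm{mode}(A_i)$ from the winning strategy and $\mathrm{mode}(B_i)$ from (3). ∎

**Detecting the mode.** The mode is a property of the path, so no function of the features can read it. It can, however, affect which literals are needed. We say that the literal $\mathrm{mode}(Z)=s$ *probes* the two blocks on side $1-s$. If $Z$ is settled, the literal is true exactly when one of its probed blocks is unknown.

For a spare pair $w$ and a Boolean function $\chi$, write $w_\chi$ for the function equal to $w_0$ when $\chi=0$ and to $w_1$ when $\chi=1$.

**Example 3.** Let $\chi$ be a single feature. If $w$ lies in an untested block, a DT can test $\chi$ and then the selected member of $w$. The literal on $\chi$ is needed for $w_\chi$, since the other member is free. If $w$ lies in a known block and $w_0=w_1$, then no literal on $\chi$ is needed for $w_\chi$.

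**Theorem 2.** *Deciding whether a given DT has an equivalent irredundant DT is PSPACE-complete. Moreover, for every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish the following cases for a DT on $n$ features.*

- *Some equivalent DT is irredundant.*
- *Every equivalent DT has a path with at least $n/3$ literals that contains a PI-explanation with at most $n^\varepsilon$ literals.*

*Proof.* Membership follows from Lemma 4. For hardness, we let the instance point to a clause of $\Phi$, and we arrange that a long sequence of tests is needed only if that clause is satisfied.

*Construction.* Start from $\psi$ with $t$ rounds, and append $h$ rounds whose variables do not occur in $\psi$. Form $\Phi$ from all $t+h$ rounds. Give each block two spare pairs, so that a cell has 20 features. The *pointer* is the word
$$(\mathrm{out}(B_{t+1}),\dots,\mathrm{out}(B_{t+h})).$$

A *complaint* $\kappa$ consists of:

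- a clause $C$ of $\Phi$;
- a claimed output for each cell occurring in $C$, such that the claims falsify all output literals of $C$;
- one chosen spare pair in each block probed by a mode literal of $C$.

There are at most $2^9|\Phi|$ complaints. Assign them distinct words of even weight in $\{0,1\}^h$, so that each word agrees with the claims that its complaint makes about pointer bits. A complaint makes at most two such claims, so a greedy assignment works if $2^{h-3}\ge2^9|\Phi|$. It suffices to take $h$ logarithmic in the length of the input.

Let $J_\kappa$ be $1$ if the pointer is the word of $\kappa$ and all claims of $\kappa$ are correct. Let $J=\bigvee_\kappa J_\kappa$. Introduce features $c_1,\dots,c_L$ and $z_1,\dots,z_{L+1}$. Define $\chi=z_i$, where $i$ is the least index with $c_i=1$, or $i=L+1$ if there is none. The list $G$ consists of:

- $g_1=(c_1\lor\dots\lor c_L)\oplus J$;
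- $\mathrm{out}(Z)$ for every cell $Z$;
- $\neg J\land\chi$;
- $J_\kappa\land w_\chi$ for every complaint $\kappa$ and every pair $w$ chosen in $\kappa$.

Let $f=\mathrm{Mix}(G)$. The number $n_0$ of cell and control features does not depend on $L$. Take $L=(n_0+1)^{\lceil1/\varepsilon\rceil}$. Since $n=n_0+2L+1$, we have $L\ge n/3$ and $n_0+1\le n^\varepsilon$.

A DT for $f$ first tests the $h$ pointer cells and the at most three cells of the complaint pointed to, if any. It then tests $c_1,c_2,\dots$ up to the first $1$, and the selected $z_i$. Finally, it tests the controls along the selected route, and at most 20 more features. This DT has size $2^{O(h)}L\,|G|^2$ and can be built in polynomial time.

*If the player has a winning strategy.* Run the DT of Lemma 5, which fixes every $J_\kappa$. Then test $c_1,c_2,\dots$ up to the first $1$, and the selected $z_i$. If some $J_\kappa$ equals $1$, test the member selected by $\chi$ of each pair chosen in $\kappa$. Every path now fixes $G$. We check that it is prime.

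The keys of the unknown blocks are never tested. So all cells remain settled, and the literals in known blocks are needed. A tested spare feature in an unknown block is needed for $J_\kappa\land w_\chi$.

Deleting a literal on some $c_i$ or $z_i$ allows $\chi$ to take either value. If $J=0$, that literal is therefore needed for $\neg J\land\chi$. If $J_\kappa=1$, the output literals of the clause of $\kappa$ are false. Since $\Phi$ holds, some mode literal of this clause is true, and so some pair $w$ chosen in $\kappa$ lies in an unknown block. Its unselected member is free, so the deleted literal is needed for $J_\kappa\land w_\chi$.

Thus $G$ has an irredundant DT, and so does $f$ by Lemma 2(b).

*If the opponent has a winning strategy.* Take any DT for $f$, and extend its paths to test all features. We construct a point $\mathbf x^*$ by answering the tests in order. The last of $c_1,\dots,c_L$ to be tested gets value $1$. The other $c_i$, all $z_i$ and all controls get value $0$. Cell features are handled in two phases.

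In the first phase, a test that does not complete a block is answered with $0$. The first test that completes a block of a cell $Z$ *opens* $Z$. At that moment we do three things.

1. We declare $\mathrm{mode}(Z)$ to be the side of the opening block.
2. We choose $\mathrm{out}(Z)$. For $A_i$ it is $0$. For $B_i$ it is the opponent's winning reply to $\mathrm{mode}(A_1),\dots,\mathrm{mode}(A_i)$.
3. We choose *target* values for the four blocks that give this output and make the opening block insensitive. This is possible by (M1) and (M2).

A test that completes a block is answered with the target of that block, and its feature is called the *carrier* of the block.

Say that $B_i$ is opened *early* if $A_i$ or $B_{i-1}$ is not yet open. The first phase stops at the first test that opens some $B_i$ early or opens $B_t$. For this test, only step 1 is performed before stopping. No pointer cell was opened before this test, since the first one would have been opened early. In particular, all earlier uses of step 2 were well defined.

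We now select a false clause $C$. If $B_i$ is being opened early, set $\mathrm{out}(B_i)=0$ and choose outputs for the unopened cells among $A_i,B_{i-1}$ so that (3) fails. Let $C$ be a false clause of that equation. Otherwise, $B_t$ is being opened and all $t$ rounds have been played in a legal order. Choose $\mathrm{out}(B_t)$ by the opponent's strategy, and let $C$ be a false clause of $\psi$. In both cases, every mode literal of $C$ refers to a declared mode.

In the second phase, each block without a carrier gets one of its unanswered features as carrier. Let $\kappa$ be the complaint consisting of $C$, the outputs just chosen for its cells, and spare pairs that avoid the carriers. Such pairs exist because a block has two spare pairs and one carrier. Choose the remaining outputs so that the pointer equals the word of $\kappa$. This is possible because the word agrees with the claims of $\kappa$.

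Choose targets for all cells that lack them, following step 3 for the cell being opened. Give each carrier its target, and give all other cell features value $0$. This is consistent with the earlier answers, and the resulting point $\mathbf x^*$ has $J_\kappa=1$.

Let $\rho$ be the path of $\mathbf x^*$ in the original DT. It is an initial segment of the tests above. All controls are $0$ in $\mathbf x^*$, so $g_1$ is live, and hence fixed. Therefore $\rho$ fixes $c_1\lor\dots\lor c_L$, which forces it to contain all $L$ of these features. It also fixes $J$ to $1$.

Outputs of different cells depend on disjoint features, and changing one pointer bit gives a word of odd weight, for which $J=0$. So $\rho$ fixes the pointer. It then also fixes the output of every cell occurring in $C$.

Consider a mode literal of $C$, on a cell $Z$. Since $\mathrm{out}(Z)$ is fixed, some block of $Z$ is known under $\rho$, and hence so is the opening block. That block is insensitive at $\mathbf x^*$. So the other block of its side is sensitive, and must be known too. The literal is false under the declared mode, so these two blocks are the ones it probes. Consequently, $\rho$ assigns $(0,0)$ to every pair chosen in $\kappa$.

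Delete from $\rho$ all literals $c_i=0$ and all literals on the $z_i$. The function $g_1$ stays fixed, and the cell outputs are unaffected. The remaining functions of $G$ stay fixed to $0$. By Lemma 2(a), the resulting term fixes $f$. It has at most $n_0+1\le n^\varepsilon$ literals, whereas $\rho$ has at least $L\ge n/3$. ∎

It follows that, unless NP = PSPACE, the DTs that have an irredundant equivalent cannot be characterized by short, efficiently checkable witnesses. The same is true of the DTs that have none.

## 5 Approximating the Coverage of Redundant Paths

The long path in Theorem 2 may cover very few points. This section shows that hardness persists when redundancy is measured over all of feature space, and when the given DT is shallow.

**Games against a random opponent.** Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error at most $1/4$ [10]. Let the player send the prover's bits and the opponent send the coins, with dummy bits to make the moves alternate. Write the verifier's decision as a circuit with fan-in and fan-out at most two. Let the player supply the gate values in additional rounds, and let $\psi$ state that these values are correct and accepting.

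It is therefore PSPACE-hard to distinguish the following cases, for formulas $\psi$ with at most three literals per clause and $O(1)$ occurrences of each variable.

- The player has a winning strategy.
- Every strategy wins with probability at most $1/4$ against uniformly random $\beta_1,\dots,\beta_t$.

The next lemma shows that a DT gains little by interleaving its tests. Cells and $\Phi$ are as in Section 4, without appended rounds.

**Lemma 6.** *Suppose that every strategy wins with probability at most $1/4$. In any DT, let $W$ be the event that the path settles every cell, with modes and outputs satisfying $\Phi$. Then $\Pr[W]\le3/4$.*

*Proof.* Follow the path of a random point. A cell is *committed* when its second block becomes known. The commitment is *clean* if the two known blocks are on the same side. A cleanly committed cell can only be settled in the mode of that side.

For the analysis, reveal the output of a cell immediately after its clean commitment. The *history* consists of the tests, their results and the revealed outputs. Revealing an output gives information only about the features of its own cell. So, given the history, the untested features of cells with unrevealed outputs are independent and uniform. By (M2), an unrevealed output is uniform as long as one side of its cell has two unknown blocks. This applies to uncommitted cells, and to a cell at the moment of its clean commitment.

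A *foul* is a commitment that is not clean, or a commitment of $B_i$ while $A_i$ or $B_{i-1}$ is uncommitted. Condition on the history up to the first foul. We claim that $W$ then has probability at most $1/2$.

If the commitment is not clean, the two known blocks lie on different sides. To settle the cell, a third block must become known, and the three values must form a prime term of $M$. By (M1) and (M3), exactly one of the two values of the third block achieves this, whichever block it is. That value is uniform when the block is completed.

Otherwise, the foul determines the only mode in which $B_i$ can be settled. The right side of (3) is still uniform, so it matches this mode with probability $1/2$. This proves the claim.

Finally, consider the process up to the first foul or the leaf, whichever comes first. The bits $\beta_i=\mathrm{out}(B_i)$ are revealed in increasing order of $i$. Each is uniform given the preceding history, which already determines $\alpha_1,\dots,\alpha_i$. Complete the play with arbitrary values for the missing $\alpha_i$ and fresh random values for the missing $\beta_i$. This is a play of a randomized strategy against a random opponent. So $W$ occurs without a foul with probability at most $1/4$. In total, $\Pr[W]\le1/2+1/4$. ∎

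**Theorem 3.** *For every fixed $\varepsilon\in(0,1)$, it is PSPACE-hard to distinguish the following cases for a DT of depth $O(\log n)$ on $n$ features.*

- *Some equivalent DT is irredundant.*
- *Every equivalent DT has coverage at least $1-\varepsilon$.*

*The constant in the depth bound depends only on $\varepsilon$.*

*Proof.* *Construction.* Take $\psi$ as above. Each variable of $\Phi$ also has $O(1)$ occurrences. For each clause $C$ of $\Phi$, create $r$ *checks*. Each check has its own new pair of features $(a,b)$, and its own spare pair in each block probed by a mode literal of $C$. So a check has at most six spare pairs, and a block has $O(r)$ features.

Let $O_C$ be the disjunction of the output literals of $C$, which is $0$ if there are none. The list $G$ contains $\mathrm{out}(Z)$ for every cell. For every check of every clause $C$, it also contains
$$a\lor b,\qquad (a\oplus b)\land O_C,\qquad w_{a\oplus b}\ \text{ for each spare pair } w \text{ of the check}.$$
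The list has $m=O(r|\Phi|)$ functions, each depending on $O(r)$ features. Choose $r=O(\log|\Phi|)$ so that
$$m(3/4)^r+|\Phi|\,(1-2^{-8})^r\le1/8, \tag{4}$$
and let $f=\mathrm{Ring}_r(G)$. By Lemma 3(a), $f$ has a DT of depth $O(\log|\Phi|)$, which can be built in polynomial time.

*If the player has a winning strategy.* Run the DT of Lemma 5. Then, for each check, test $a$, $b$ and the selected member of each of its spare pairs. Every path fixes $G$.

All cells remain settled, so the literals in known blocks are needed. A tested spare feature in an unknown block is needed for $w_{a\oplus b}$. Each clause $C$ has a true literal. So either $O_C$ is fixed to $1$, or every check of $C$ has a spare pair whose unselected member is free. In both cases, the literals on $a$ and $b$ are needed. By Lemma 3(b), $f$ has an irredundant DT.

*If every strategy wins with probability at most $1/4$.* Take any DT for $f$. Call a check *armed* if $(a,b)$ is late and each of its spare pairs has two equal values. By Lemma 1, the checks are armed independently, each with probability at least $2^{-2}\cdot2^{-6}$. By (4), with probability at least $7/8$, every clause has an armed check and the conclusion of Lemma 3(c) holds.

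Assume this, and suppose that the path is prime. Then its restriction $\rho$ to the features of $G$ is prime for $G$. We show that the event $W$ of Lemma 6 occurs.

First, $\rho$ fixes every output. If all four blocks of a cell were known, the key of an insensitive block would not be needed, because keys affect $G$ only through the outputs. So $\rho$ settles every cell.

Second, suppose that a clause $C$ is false, and take an armed check of $C$. Then $O_C$ is fixed to $0$. All probed blocks are known, so $\rho$ assigns equal values to the two members of each spare pair of the check. Thus $(a\oplus b)\land O_C$ and all the functions $w_{a\oplus b}$ are fixed regardless of $a$ and $b$. By Lemma 1, $\rho$ contains a literal on $a$ or $b$ that is not needed for $a\lor b$ either. This contradicts primality.

Lemma 6 now shows that the path is prime with probability at most $1/8+3/4=7/8$.

*Amplification.* Choose a constant $K$ with $(7/8)^K\le\varepsilon$, and take the exclusive or of $K$ copies of $f$ on disjoint features. This function has $n\ge|\Phi|$ features and a DT of depth $O(K\log|\Phi|)$. By Lemma 4, its least coverage is $0$ in the first case and at least $1-\varepsilon$ in the second. ∎

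## 6 Conclusions

Redundancy can be removed from any one explanation of a DT in polynomial time [7]. This paper shows that removing it from the DT is a different matter. It may require a tree of nearly maximum size, with exponentially longer paths. Deciding whether it is possible is PSPACE-complete, and the problem stays hard under large gaps in both the worst-case length ratio and the coverage. In general, therefore, rewriting a tree cannot replace the computation of PI-explanations.

These are worst-case results for constructed classifiers, and they do not exclude useful heuristics for learned trees. One question left open is the complexity of approximating the least achievable *average fraction* of redundant literals per path, within a small additive error.

## References

1. A. Ambainis. Polynomial degree vs. quantum query complexity. *J. Comput. Syst. Sci.*, 72(2), 2006.
2. G. Audemard, S. Bellart, L. Bounia, F. Koriche, J.-M. Lagniez, and P. Marquis. On the explanatory power of Boolean decision trees. *Data Knowl. Eng.*, 142, 2022.
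3. P. Barceló, M. Monet, J. Pérez, and B. Subercaseaux. Model interpretability through the lens of computational complexity. In *NeurIPS*, 2020.
4. A. Condon, J. Feigenbaum, C. Lund, and P. Shor. Random debaters and the hardness of approximating stochastic functions. *SIAM J. Comput.*, 26(2), 1997.
5. T. Grossman, I. Komargodski, and M. Naor. Instance complexity and unlabeled certificates in the decision tree model. In *ITCS*, 2020.
6. J.-S. Hong, J. Lee, M. K. Sim, and S. Hwang. Relevance-aware rule: Structural deletion of irrelevant conditions in decision trees. arXiv:2607.13874, 2026.
7. Y. Izza, A. Ignatiev, and J. Marques-Silva. On explaining decision trees. arXiv:2010.11034, 2020.
8. Y. Izza, A. Ignatiev, and J. Marques-Silva. On tackling explanation redundancy in decision trees. *J. Artif. Intell. Res.*, 75, 2022.
9. B. Loff and A. Milovanov. The hardness of decision tree complexity. In *STACS*, 2025.
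10. A. Shamir. IP = PSPACE. *J. ACM*, 39(4), 1992.
11. A. Shih, A. Choi, and A. Darwiche. A symbolic approach to explaining Bayesian network classifiers. In *IJCAI*, 2018.
12. D. Sieling. Minimization of decision trees is hard to approximate. *J. Comput. Syst. Sci.*, 74(3), 2008.
13. L. J. Stockmeyer and A. R. Meyer. Word problems requiring exponential time. In *STOC*, 1973.
14. H. Zantema and H. L. Bodlaender. Finding small equivalent decision trees is hard. *Int. J. Found. Comput. Sci.*, 11(2), 2000.
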